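# Yang–Lee zeros that fill an area in one-flavor matrix models of QCD at nonzero chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian matrix model of QCD at chemical potential $\mu$, the zeros of the partition function in the complex mass plane lie on curves, and chiral symmetry is broken up to $\mu=0.527\ldots$. We prove that, for one flavor, both properties can be destroyed by adding to the Gaussian potential an arbitrarily small cosine series that does not depend on the matrix size. If the coefficients decay subexponentially, then for each $0<\mu\le1/3$ and almost every choice of coefficients, the zeros fill a two-dimensional domain with an explicit density, and the condensate vanishes in the chiral limit. Outside this domain the saddle point result holds for every choice. If the coefficients decay at a small exponential rate $d$, the potential is real analytic. For small $\mu$ and small mass there is then a sharp threshold $\mu_1\approx\sqrt d$. Below it the zeros concentrate on a line. Above it they almost surely fill an area, and the chiral condensate equals $d/(\mu^2-d^2)$.

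## 1. Introduction

Random matrix models are among the few systems in which the complex fermion determinant of finite density QCD can be averaged exactly. Stephanov [1] used such a model to explain why the quenched chiral condensate vanishes at any $\mu>0$. Halasz, Jackson and Verbaarschot [2, 3] analyzed the same model with one dynamical flavor. They found that the zeros of the partition function lie on curves, although the Dirac eigenvalues cover an area. The condensate solves a cubic saddle point equation and stays nonzero up to $\mu_c=0.527\ldots$. Below $\mu_c$ the quark number density takes the unphysical value $-\mu$.

In [2] the one-dimensional locus of the zeros is put forward as a general expectation, but the calculation uses a Gaussian weight. We ask how far it extends to other weights. At $\mu=0$ the microscopic spectrum is universal [4], and at imaginary $\mu$ the mass zeros are imaginary for every potential [5]. At fixed real $\mu$, the solved variants that we know of, such as [6, 7], again rest on Gaussian integration.

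The model is

$$
Z_n(m,\mu)=\langle\det(m-D)\rangle,\qquad 
D=\begin{pmatrix}0&iW+\mu\\ iW^\dagger+\mu&0\end{pmatrix},
\tag{1}
$$

where the complex $n\times n$ matrix $W$ has probability density proportional to $\exp[-n\,\mathrm{Tr}\,V(\sqrt{W^\dagger W})]$. We take

$$
V(\lambda)=\lambda^2+\sum_{j\ge1}t_j\,\phi_j(\lambda),\qquad \phi_j(\lambda)=e^{-dj}\cos j\lambda,\qquad |t_j|\le\epsilon_j .
\tag{2}
$$

Here $d\ge0$, and $(\epsilon_j)$ is any positive sequence with

$$
\sum_j j^4\epsilon_j\le\delta,\qquad j^{-1}\log\epsilon_j\to0 .
\tag{3}
$$

Throughout, $\delta$ is below a small absolute constant. "Almost every $V$" refers to independent $t_j$, uniform on $[-\epsilon_j,\epsilon_j]$. The potential is chosen once and held fixed as $n\to\infty$. For $d=0$ it can be infinitely differentiable, for instance with $\epsilon_j\propto e^{-j/\log(j+1)}$. For $d>0$ it is analytic in the strip $|\mathrm{Im}\,\lambda|<d$.

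We prove three results about the limit of $n^{-1}\log|Z_n|$.

- For $d=0$, $0<\mu\le1/3$ and almost every $V$, the mass zeros fill an explicit domain. The condensate at small real mass is $m/(\mu^2-m^2)$, so chiral symmetry is restored. No potential in (2) can spread its zeros beyond the corresponding domain (Theorem 1).
- For $d=0$, $m=0$ and almost every $V$, the quark number density is exactly zero up to a first order transition at $\mu=e^{-1/2}+O(\delta)$ (Theorem 2).
- For small $d>0$ and small $\mu$, the saddle point picture near $m=0$ holds for every $V$ below a threshold $\mu_1\approx\sqrt d$. It fails for almost every $V$ above the threshold (Theorem 3).

The main step is a lower bound on $|Z_n|$. In the Gaussian model $Z_n$ is exponentially small because of cancellations in an oscillatory integral. We show that a generic potential prevents these cancellations, except for those forced by its analyticity.

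Two lines of earlier work are closest. Halasz, Osborn, Stephanov and Verbaarschot [8] observed numerically that the zeros are exponentially sensitive to noise in the coefficients of $Z_n$. Hall and Ho [9] conjectured that the heat flow spreads the zeros of the characteristic polynomial of a single GUE matrix over an ellipse. They noted that its ensemble average, the Hermite polynomial, is an exception. Cases of their conjectures have since been proved [10, 11], and our map (15) is the analogue of the one in [9, Conjecture 2.5]. In the present paper the ensemble average is performed exactly, with one positive weight for each $n$ given by the same potential. The area-filling zeros survive this average.

Section 2 collects standard facts, and section 3 reduces $Z_n$ to a one-dimensional integral. The lower bound is proved in section 4. Section 5 treats the mass zeros, section 6 the quark number density, and section 7 analytic potentials.

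## 2. Generalities

Constants in $O(\delta)$, $O(d)$ and $O(\mu)$ are absolute. The positive constants $C,c$ and the terms $o(n)$ may depend on $V$, $m$ and $\mu$. The symbols $\partial_m$ and $\partial_\lambda$ denote complex derivatives.

### 2.1 Free energy and zeros

Put $f_n=n^{-1}\log|Z_n|$. Unless a point is specified, $f_n\to F$ means convergence in $L^1_{\rm loc}$. The condensate is

$$
\Sigma(m)=\partial_mF .
$$

It is the distributional limit of $(2n)^{-1}\partial_m\log Z_n$. The counting measure of the zeros, divided by $2n$, converges to $\pi^{-1}\partial_{\bar m}\Sigma$. Convergence of $f_n$ also holds in $L^1$ on compact line segments. This follows from the Riesz decomposition, since $z\mapsto\log|\cdot-z|$ is continuous into $L^1$ of a segment.

Consider subharmonic functions $f_n$ on a connected open set that are locally uniformly bounded above. Compactness [12, Theorem 4.1.9] and the maximum principle give two facts.

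- **(S1)** If $f_n$ converges almost everywhere to a finite limit, it converges in $L^1_{\rm loc}$.
- **(S2)** Suppose that $F$ is harmonic and $\limsup f_n\le F$ almost everywhere. If $f_n\to F$ at one point, or on a nonempty open subset, then $f_n\to F$ on the whole set.

### 2.2 The spectral density at $\mu=0$

The potential is even and $|V''-2|\le\delta$. Its equilibrium density is therefore given by the one-interval formula [13, 14]

$$
\rho(r)=\frac{H(r)}{2\pi}\sqrt{b^2-r^2},\qquad 
H(r)=\frac1{2\pi}\int_{-b}^b\frac{V'(r)-V'(y)}{r-y}\frac{dy}{\sqrt{b^2-y^2}},
$$

where $b$ is fixed by $\int\rho=1$. By (3), $H=1+O(\delta)$ in $C^2$ and $b=2+O(\delta)$. Define

$$
u(\lambda)=2\int\log|\lambda-y|\,\rho(y)\,dy,\qquad g(\lambda)=-i\partial_\lambda u=\int\frac{\rho(y)\,dy}{i(\lambda-y)} .
$$

For some constant $\ell$ we have, on $[-b,b]$,

$$
2u=V+\ell,\qquad g(r\mp i0)=\pm\pi\rho(r)-\tfrac i4V'(r).
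\tag{4}
$$

Hence $|g|\le1+O(\delta)$, and $u$ is Lipschitz with constant $2+O(\delta)$. Also $u(0)=-1+O(\delta)$.

On the real line $u$ is $C^1$, and it is concave on the two rays outside $[-b,b]$. Therefore

$$
V+\ell-2u\ge\tfrac12(|\lambda|-b)_+^2\qquad(\lambda\in\mathbb R).
\tag{5}
$$

### 2.3 Weighted polynomials

Let $\mathcal P_k$ denote the polynomials of degree at most $k$. Put $w=|\lambda|e^{-n(V+\ell)}$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R,w)$. For $Q\in\mathcal P_{2n}$ put $\|Q\|_*=\max_{[-b,b]}|Q|e^{-nu}$.

The maximum principle, followed by Cauchy's estimate on discs of radius $1/n$, gives

$$
|Q|\le\|Q\|_*e^{nu},\qquad |Q'|\le Cn\|Q\|_*e^{nu}\qquad\text{on }\mathbb C .
\tag{6}
$$

Together with (4) and (5), this implies $cn^{-1}\|Q\|_*\le\|Q\|\le C\|Q\|_*$.

By Heine's formula, $p(\lambda)=\langle\det(\lambda^2-W^\dagger W)\rangle$ is the monic orthogonal polynomial of degree $2n$ for $w$. Monic polynomials of this degree have $\|Q\|_*\ge1$ by (6). The weighted Chebyshev polynomials have $\|Q\|_*=e^{o(n)}$ [13, Chapter III]. Since $p$ minimizes $\|\cdot\|$ and has real zeros, (S2) applied at infinity yields

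$$
\|p\|=e^{o(n)},\qquad n^{-1}\log|p|\to u\quad\text{locally uniformly off }\mathbb R .
\tag{7}
$$

## 3. The partition function for a general potential

Write $\langle\det(x+W^\dagger W)\rangle=\sum_iE_ix^{n-i}$. For real $a$ the Cauchy–Binet formula gives

$$
\det\big(m^2+(W+a)(W+a)^\dagger\big)=\sum_{|I|=|J|}m^{2(n-|I|)}\,|\det(W+a)_{IJ}|^2 .
$$

Expand each minor in powers of $a$. By invariance under phases and permutations, distinct minors of $W$ are orthogonal, and those of size $i$ have mean square $E_i/\binom ni^2$. There are $\binom nj\binom{n-j}i^2$ terms with such a minor and a factor $a^{2j}$. Continuing to $a=-i\mu$, we obtain

$$
Z_n=\sum_{i+j\le n}E_i\binom{n-i}j^2\binom nj^{-1}(-\mu^2)^j\,m^{2(n-i-j)} .
$$

This is a case of the asymmetric convolution of Marcus, Spielman and Srivastava [5]. Writing $\binom nj^{-1}$ as a beta integral turns it into

$$
Z_n=(-1)^n\frac{n+1}\pi\int_{\mathbb C}\frac{p(\lambda)\,d^2\zeta}{(1+|\zeta|^2)^{n+2}},\qquad \lambda^2=-(m+i\mu\zeta)(m+i\mu\bar\zeta).
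\tag{8}
$$

Since $e^{u(\lambda)}\le|\lambda|^2+b^2$, it follows that $f_n\le\log(|m|^2+|\mu|^2+b^2)+o(1)$. Thus (S1) and (S2) apply to $f_n$.

Let $\mu>0$ and put

$$
A_\pm(\lambda)=1-(m\mp i\lambda)^2/\mu^2 .
$$

For imaginary $m$, polar coordinates for $\mu\zeta-im$ give

$$
Z_n=L[p],\qquad L[Q]=\int_{\mathbb R}Q(\lambda)K(\lambda)\,|\lambda|\,d\lambda,
\tag{9}
$$

$$
K(\lambda)=(-1)^n\frac{n+1}{\mu^2}\int_0^{2\pi}\frac{d\theta}{2\pi}\Big(A_+\cos^2\tfrac\theta2+A_-\sin^2\tfrac\theta2\Big)^{-n-2}.
$$

We have $\mathrm{Re}\,A_\pm>0$ whenever $|\mathrm{Re}\,m|+|\mathrm{Im}\,\lambda|<\mu$. There $K$ is holomorphic and even in $\lambda$, and (9) extends to $|\mathrm{Re}\,m|<\mu$. For $m=0$ it also extends to $\mathrm{Re}\,\mu^2>0$. The functional $L$ does not depend on $V$, vanishes on odd polynomials, and satisfies $L[1]=(-1)^n$.

By Laplace's formula, the angular integral equals $(A_+A_-)^{-(n+2)/2}P_{n+1}\big(\tfrac12(\omega+\omega^{-1})\big)$. Here $\omega=\sqrt{A_+/A_-}$ and $P_{n+1}$ is the Legendre polynomial. The classical bound and root asymptotics for $P_{n+1}$ give

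$$
|K|\le\frac{n+1}{\mu^2}\big(\min|A_\pm|\big)^{-n-2},
\tag{10}
$$

$$
n^{-1}\log|K|\to-\log|A_+|\quad\text{locally uniformly where }|A_+|<|A_-| .
\tag{11}
$$

Let $\|L\|$ be the norm of $L$ on $(\mathcal P_{2n},\|\cdot\|)$, and define

$$
\psi(\lambda,m)=u(\lambda)-\log|A_+(\lambda)|,\qquad \Psi(m)=\sup_{r\in\mathbb R}\psi(r,m).
$$

Since $A_-(\lambda)=A_+(-\lambda)$, equations (6), (7) and (10) show that for every $V$

$$
\|L\|\le e^{n\Psi+o(n)},\qquad |Z_n|\le e^{n\Psi+o(n)},
\tag{12}
$$

locally uniformly in $|\mathrm{Re}\,m|<\mu$. This bound ignores all oscillations in (9).

## 4. Absence of cancellations

### 4.1 Dependence on one coupling

Replace $V$ by $V_z=V+z\phi_j$, with $z$ complex and $|z|\le1/(4n)$. The weight becomes $w_z=(1+a_z)w$, where $a_z=e^{-nz\phi_j}-1$ has modulus less than $1/2$ on $\mathbb R$.

Let $\Pi$ be the orthogonal projection of $L^2(w)$ onto $\mathcal P_{2n-1}$, and put $p_z=(1+\Pi a_z)^{-1}p$. This is an even monic polynomial, holomorphic in $z$, and orthogonal to $\mathcal P_{2n-1}$ for the weight $w_z$. It satisfies

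$$
\|p_z\|\le2\|p\|,\qquad \partial_zp_z|_{z=0}=n\,\Pi(\phi_jp).
\tag{13}
$$

So $Z_{n,j}(z)=L[p_z]$ is the continuation of the partition function in the coupling $t_j$. Let $Y_{n,j}$ be its maximum modulus on $|z|\le1/(4n)$.

**Lemma 1.** *Fix $d\ge0$ and a pair $(m,\mu)$ for which (9) holds. For almost every $V$, every rational $\eta>0$ and every integer $J$, the following holds for all large $n$ and all $j\le Jn$:*

$$
|Z_{n,j}'(0)|\ge4n\,e^{-\eta n}Y_{n,j}\quad\Longrightarrow\quad|Z_n|\ge e^{-3\eta n}Y_{n,j}.
$$

*Proof.* Put $\alpha=e^{-\eta n}$ and $\varrho=1/(4n)$, and fix all couplings except $t_j$. Suppose that the implication fails at two values of $t_j$ a distance $s\le\alpha\varrho/4$ apart. Expand about the value with the larger maximum $Y$. Cauchy's estimates show that the two values of $Z_n$ differ by at least

$$
\alpha Ys/\varrho-2Ys^2/\varrho^2\ge\alpha Ys/(2\varrho).
$$

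They also differ by less than $2\alpha^3Y$. Hence $s\le4\alpha^2\varrho$.

Cover $[-\epsilon_j,\epsilon_j]$ by at most $1+8\epsilon_j/(\alpha\varrho)$ intervals of length $\alpha\varrho/4$. The probability of failure is then at most $2\alpha^2\varrho/\epsilon_j+16\alpha$. By (3) this is summable over $j\le Jn$ and $n$. The Borel–Cantelli lemma finishes the proof. ∎

Since $Y_{n,j}\ge|Z'_{n,j}(0)|/(4n)$, the lemma has the following consequence. For any positive numbers $N_n$ and indices $j=j_n=O(n)$, which may depend on $V$, and along any subsequence,

$$
Y_{n,j}\le e^{o(n)}N_n\ \text{ and }\ |Z'_{n,j}(0)|\ge e^{-o(n)}N_n\quad\Longrightarrow\quad|Z_n|\ge e^{-o(n)}N_n .
\tag{14}
$$

By Fubini's theorem, almost every $V$ has this property at almost every $m$ when $\mu$ is fixed. When $m=0$, it has this property at almost every $\mu$.

### 4.2 A large derivative always exists

**Lemma 2.** *Let $d=0$. Whenever (14) holds, $|Z_n|=e^{o(n)}\|L\|$.*

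*Proof.* The upper bound follows from (7). For the lower bound, choose the even polynomial $k\in\mathcal P_{2n-1}$ with $L[Q]=\int Qkw$ on $\mathcal P_{2n-1}$. Then

$$
\|L\|^2=|Z_n|^2/\|p\|^2+\|k\|^2 .
$$

It suffices to consider those $n$ for which $\|k\|\ge\|L\|/2$. By (13),

$$
Y_{n,j}\le e^{o(n)}\|L\|,\qquad Z'_{n,j}(0)=n\int\cos(j\lambda)\,G(\lambda)\,d\lambda,\qquad G=pkw .
$$

We must find $j=O(n)$ for which the integral has modulus at least $e^{-o(n)}\|k\|$.

First we bound $\Lambda=\max_{[-b,b]}|G|$ from below. Let $|k|e^{-nu}$ attain its maximum over $[-b,b]$ at $x_0$, and fix a small $\varrho>0$. On the circle $|\lambda-x_0|=\varrho$, (6) gives $\log|k|\le\log|k(x_0)|+3n\varrho$. The mean of $\log|k|$ over the circle is at least $\log|k(x_0)|$. Two thirds of the circle satisfy $|\mathrm{Im}\,\lambda|\ge\varrho/2$, so at some point $\lambda_0$ of that part

$$
|k(\lambda_0)|\ge\|k\|_*\,e^{nu(\lambda_0)-5n\varrho}.
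$$

Apply (6), with $2n$ in place of $n$, to the polynomial $\lambda pk\in\mathcal P_{4n}$. With (7) this gives

$$
\Lambda\ge|\lambda_0\,p(\lambda_0)k(\lambda_0)|\,e^{-2nu(\lambda_0)}\ge\|k\|_*\,e^{-5n\varrho-o(n)}.
$$

As $\varrho$ is arbitrary, $\Lambda\ge e^{-o(n)}\|k\|$.

The same application of (6), together with (5), shows that for real $\lambda\neq0$

$$
|G|+n^{-1}|G'|\le C\Lambda(1+|\lambda|)\,e^{-n(|\lambda|-b)_+^2/2}.
$$

The function $G$ is continuous and $b<\pi$. Its $2\pi$-periodization therefore has maximum modulus at least $\Lambda/2$ and Lipschitz constant at most $Cn\Lambda$, for large $n$.

Convolution with a Jackson kernel of degree at most $Jn$ changes the periodization by at most $\Lambda/4$, if $J$ is a large constant. So some Fourier coefficient of order at most $Jn$ has modulus at least $c\Lambda/n$. Since $G$ is even and $\int G=0$, it is a cosine coefficient with $j\ge1$. Now apply (14). ∎

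## 5. Yang–Lee zeros

Define, with the principal square root,

$$
S(x)=\frac x{\mu^2-x^2},\qquad \beta(\sigma)=\frac{1+\sqrt{1+4\mu^2\sigma^2}}{2\mu^2},\qquad R(\sigma)=\frac\sigma{\beta(\sigma)} .
$$

If $\mathrm{Re}(1+4\mu^2\sigma^2)>0$, then $|R|<\mu$, $\mu^2-R^2=1/\beta$ and $S(R(\sigma))=\sigma$.

Let $\Omega=\{(\xi,r):|r|<b,\ |\xi|<\pi\rho(r)\}$, a domain of area $2\pi$. On it define

$$
T(\xi,r)=ir+R(\sigma),\qquad \sigma=\xi-\tfrac i4V'(r).
\tag{15}
$$

Finally, put

$$
M(\lambda)=i\lambda+R(g(\lambda)),\qquad m_*=R(\pi\rho(0)),\qquad \mu_V=e^{u(0)/2}=e^{-1/2}+O(\delta).
$$

**Theorem 1.** *Fix $\mu>0$.*

*(a) Let $\mu\le1/3$ and $d\ge0$. For every $V$, the map $T$ is a diffeomorphism of $\Omega$ onto a Jordan domain $\mathcal O$, and $M$ maps $\mathbb C\setminus[-b,b]$ conformally onto $\mathbb C\setminus\overline{\mathcal O}$. There $f_n$ converges, and $\Sigma(M(\lambda))=g(\lambda)$. The fraction of zeros outside any neighborhood of $\overline{\mathcal O}$ tends to zero.*

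*(b) Let $\mu\le1/3$ and $d=0$. For almost every $V$, $f_n$ converges in the whole plane. The distribution of the zeros converges to the image of $d\xi\,dr/2\pi$ under $T$, which has a positive density throughout $\mathcal O$. Moreover $\Sigma(T(\xi,r))=\sigma$. In particular,*

$$
\Sigma(m)=\frac m{\mu^2-m^2}\qquad\text{for }-m_*<m<m_* .
\tag{16}
$$

*(c) Let $d=0$. For almost every $V$ with $\mu_V>\mu$, the convergence and the formulas for $\Sigma$ and the density in (b) hold in a complex neighborhood of $(-m_*,m_*)$.*

For $V=\lambda^2$ one has $i\lambda=1/g-g$, and (a) becomes the cubic equation of [2],

$$
\Sigma(m+\Sigma)^2-\mu^2\Sigma=m+\Sigma .
$$

For small $\mu$ and $\delta$, the domain $\mathcal O$ is close to an ellipse with semiaxes $\mu^2$ and $2$.

### 5.1 The maximum of $\psi$

**Lemma 3.** *Let $h=e^u$. For real $s$ and $|r|\le b$,*

$$
h(s)\le\max\big(s^2,\ h(0)+\tfrac23s^2\big),
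\tag{17}
$$

$$
h(r+s)\le h(r)\big(1+u'(r)s+7s^2\big).
\tag{18}
$$

*Proof.* For $|s|\ge b$ we have $u(s)=\int\log(s^2-y^2)\rho(y)\,dy\le\log s^2$. For $|s|\le b$ we have $h(s)\le h(0)e^{(1+\delta)s^2/2}$. This bound is convex in $s^2$, and its chord has slope $(e-e^{-1})/4+O(\delta)<2/3$. This proves (17).

For (18), note that $h''=(u''+u'^2)h\le(5+O(\delta))h$ almost everywhere, and $h(r+s)\le h(r)e^{(2+O(\delta))|s|}$. For $|s|\le1$, Taylor's formula therefore gives (18) with the constant $\frac54(e^2-3)+O(\delta)<7$.

For $|s|\ge1$ we may assume $r\ge0$. By (17),

$$
h(r+s)/h(r)\le1+(1+O(\delta))(r+s)^2e^{1-r^2/2}.
$$

If $s\ge1$, use $u'(r)\ge0$ and $(1+r)^2e^{1-r^2/2}\le4\sqrt e<7$. If $s\le-1$, then $|r+s|\le(1+O(\delta))|s|$, and the constant $e+2+O(\delta)$ suffices. ∎

Let $B(r)$ be the best constant that can replace $7$ in (18). It is continuous on $(-b,b)$, because the quotient that defines it extends continuously to $s=0$ and $s=\infty$. By (17), $B(0)\le\mu_V^{-2}$.

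Call a point of $\overline\Omega$ *good* if $\mathrm{Re}(1+4\mu^2\sigma^2)>0$ and $\mathrm{Re}\,\beta(\sigma)>B(r)$.

- If $\mu\le1/3$, every point is good, since $|\sigma|\le1+O(\delta)$ gives $\mathrm{Re}\,\beta\ge\frac92(1+\sqrt5/3)-O(\delta)>7$.
- If $\mu<\mu_V$, the points with $r=0$ have $\beta\ge\mu^{-2}>B(0)$. They are good, and so are their neighbors.

For a good point and $m=T(\xi,r)$, direct substitution gives

$$
A_+(r+s)/A_+(r)=1+2i\sigma s+\beta s^2 .
$$

The real part of the right side is $1+u'(r)s+s^2\,\mathrm{Re}\,\beta$. Hence

$$
e^{\psi(r+s,m)-\psi(r,m)}\le\frac{1+u'(r)s+s^2B(r)}{1+u'(r)s+s^2\,\mathrm{Re}\,\beta}.
\tag{19}
$$

So $r$ is the unique maximizer of $\psi(\cdot,m)$ on $\mathbb R\cup\{\infty\}$, and the maximum is nondegenerate if $|r|<b$. In particular, $m$ determines $r$, and then $\sigma=S(m-ir)$. Thus $T$ is injective on good points. At interior good points its Jacobian is

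$$
\mathrm{Re}\,R'-\tfrac12u''|R'|^2=-\tfrac12|R'|^2\,\partial_r^2\psi>0 .
\tag{20}
$$

### 5.2 The norm of $L$

**Lemma 4.** *If $m=T(\xi,r)$ for a good point of $\Omega$ with $r\ne0$, then $\|L\|=e^{n\Psi(m)+o(n)}$.*

*Proof.* By (12), only a lower bound is needed. Since $\psi(r,m)>\psi(-r,m)$, we have $|A_+(r)|<|A_-(r)|$, so (11) holds near $r$. By (4), as $(s,\tau)\to0$,

$$
\psi(r+s+i\tau,m)-\psi(r+s,m)=2\pi\rho(r)|\tau|+2\xi\tau+o(|\tau|).
$$

Because $|\xi|<\pi\rho(r)$, we get $\psi(r+s+i\tau,m)\ge\Psi-C_1s^2+c|\tau|$ near $r$. On a small disc about $r$, the holomorphic function

$$
U(\lambda)=e^{n\Psi-n(C_1+1)(\lambda-r)^2}/K(\lambda)
$$

therefore satisfies $|U|e^{-nu}\le e^{-n|\lambda-r|^2+o(n)}$.

Let $0\le\chi\le1$ be smooth, supported in the disc and equal to $1$ near $r$. Since $u$ is subharmonic, Hörmander's estimate [15, Theorem 4.4.2] gives a solution of $\bar\partial v=U\bar\partial\chi$ with

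$$
\int\frac{|v|^2e^{-2nu}}{(1+|\lambda|^2)^2}\,d^2\lambda\le\int|U\bar\partial\chi|^2e^{-2nu}\,d^2\lambda\le e^{-cn}.
$$

The function $Q=\chi U-v$ is entire, and this bound forces $Q\in\mathcal P_{2n}$. The Cauchy–Pompeiu formula on discs of radius of order $1/n$ shows that $|v|e^{-nu}$ is exponentially small on $[-b,b]$. So $\|Q\|_*\le e^{o(n)}$.

In $L[Q]$, the term $\chi U$ contributes

$$
e^{n\Psi}\int\chi\,e^{-n(C_1+1)(\lambda-r)^2}|\lambda|\,d\lambda\ge cn^{-1/2}e^{n\Psi}.
$$

The contribution of $v$ on $[-b,b]$ is $O(e^{n(\Psi-c)})$ by (10). So is the contribution of $|\lambda|>b$, by (6), (10) and (19). ∎

### 5.3 Proof of Theorem 1

(a) All points are good, so $T$ is an orientation-preserving homeomorphism of $\overline\Omega$ onto a closed Jordan domain. The function $M$ is holomorphic off $[-b,b]$ and has a simple pole at infinity. By (4), its boundary values are those of $T$ on $\partial\Omega$, with the same orientation. The argument principle shows that $M$ is conformal onto the exterior of $\mathcal O$.

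On the exterior define $F(M(\lambda))=\psi(\lambda,M(\lambda))$. This function is harmonic, equals $\Psi$ on $\partial\mathcal O$, and equals $2\log|m|+o(1)$ at infinity. Moreover

$$
\partial_\lambda\psi=i\big(g(\lambda)-S(m-i\lambda)\big),\qquad \partial_m\psi=S(m-i\lambda).
\tag{21}
$$

The first derivative vanishes at $m=M(\lambda)$, so $\partial_mF=g(\lambda)$.

As $Z_n$ is monic in $m$, the function $f_n-F$ is subharmonic on the exterior including infinity, where it vanishes. By (12) and the maximum principle it is at most $o(1)$. By (S2) it tends to zero, and so does its Laplacian. This proves (a).

(b), (c) Lemmas 1, 2 and 4 show that, for almost every $V$, $f_n(m)\to\Psi(m)$ at almost every image of a good point. By (S1) the convergence holds in $L^1_{\rm loc}$. By (21), $\Sigma=S(m-ir)=\sigma$, and $r=0$ gives (16).

From $m=ir+R(\sigma)$ we get $d\sigma\wedge dm=i\,d\xi\wedge dr$. Hence

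$$
\frac1\pi\,\partial_{\bar m}\Sigma\;d^2m=\frac{d\sigma\wedge dm}{2\pi i}=\frac{d\xi\wedge dr}{2\pi}.
$$

This density is positive by (20). For $\mu\le1/3$ it has total mass one, so it is the whole limiting distribution. Since $\partial\mathcal O$ has zero area, compactness and part (a) give convergence of $f_n$ in the whole plane. ∎

## 6. Quark number density

It is observed in [2] that zeros spread evenly over a circle in the $\mu$ plane would give zero quark density below the transition. The Gaussian model does not behave in this way. Near the real axis, almost every potential with $d=0$ does.

**Theorem 2.** *Let $d=0$ and $m=0$. For almost every $V$,*

$$
f_n(0,\mu)\to2\log\max(\mu_V,|\mu|)\qquad\text{in the sector }|\arg\mu|<\pi/8 .
$$

*The limiting distribution of zeros in this sector is uniform on the arc $|\mu|=\mu_V$. For real $\mu>0$, the quark number density $n_q=\partial_\mu F$ equals $0$ for $\mu<\mu_V$ and $1/\mu$ for $\mu>\mu_V$.*

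*Proof.* At $m=0$ we have $K=(-1)^n(n+1)\mu^{-2}(1+\lambda^2/\mu^2)^{-n-2}$. For real $\lambda$ and $\mu$ in the sector,

$$
|\mu^2+\lambda^2|\ge\max\big(\lambda^2,\ |\mu|^2+\lambda^2/\sqrt2\big).
$$

With (17) this gives $h(\lambda)/|1+\lambda^2/\mu^2|\le\max(\mu_V^2,|\mu|^2)$. The upper bound on $f_n$ follows as in (12).

Testing $L$ on the constant polynomial gives $\|L\|\ge1/\|1\|\ge c\,e^{nu(0)}$. Lemmas 1 and 2 then give the matching lower bound at almost every point of the sector with $|\mu|<\mu_V$.

For $|\mu|\ge b$ and any argument, (8) gives $|Z_n|\le e^{o(n)}|\mu|^{2n}$. So $f_n-2\log|\mu|\le o(1)$ on the connected set formed by $|\mu|>b$ and the part of the sector with $|\mu|>\mu_V$. This function is subharmonic there and vanishes at infinity. By (S2) it tends to zero. ∎

## 7. Analytic potentials

Now let $0<d\le1$. In the rectangle $|\mathrm{Re}\,\lambda|\le1$, $-1\le\mathrm{Im}\,\lambda\le d$, define

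$$
(\tilde u,\tilde g)=\begin{cases}(u,\ g),&\mathrm{Im}\,\lambda<0,\\[2pt] \big(\mathrm{Re}\,V+\ell-u,\ -\tfrac i2V'-g\big),&\mathrm{Im}\,\lambda>0 .\end{cases}
$$

By (4), these are the harmonic and holomorphic continuations of $u$ and $g$ through the cut. The functions $\tilde g$ and $\tilde g'$ are continuous on the closed rectangle and bounded by an absolute constant. Define $\tilde\psi$ and $\tilde M$ from $\tilde u$ and $\tilde g$, so that (21) still holds.

For $0\le\tau\le d$ the number $\sigma_\tau=\tilde g(i\tau)$ is real and equals $1+O(\delta+d)$. Put

$$
\mu_1^2=d^2+d/\sigma_d .
$$

**Theorem 3.** *There is an absolute constant $\mu_0>0$ with the following property. Fix $0<d\le\mu_0^2/2$, so that $\mu_1<\mu_0$, and fix $0<\mu\le\mu_0$.*

*(a) For every $V$ with $\mu<\mu_1$, $f_n$ converges in a neighborhood of $m=0$. The limiting distribution of zeros there is carried by the imaginary axis. The chiral condensate is $\Sigma(0^+)=\sigma_{\tau_0}$, where $\tau_0\in(0,d)$ solves $\mu^2=\tau_0^2+\tau_0/\sigma_{\tau_0}$.*

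*(b) For almost every $V$ with $\mu>\mu_1$, $f_n$ converges in a neighborhood of $m=0$. The limiting distribution of zeros has a positive area density at every point of this neighborhood off the imaginary axis. For small $m>0$,*

$$
\Sigma(m)=\frac{m+d}{\mu^2-(m+d)^2},\qquad\text{so that}\qquad \Sigma(0^+)=\frac d{\mu^2-d^2}.
\tag{22}
$$

For the Gaussian potential, (a) gives the value $\sqrt{1+\mu^2}$ found from the cubic equation of [2]. The threshold $\mu_1$ is the point at which the saddle $i\tau_0$ reaches the edge of the strip.

### 7.1 Moving the contour

Take $\mu_0$ small. Let $|m|\le2\mu^2$ and $0<\tau\le\min(d,2\mu^2)$, and put $I_\tau=[-1,1]+i\tau$.

On $I_\tau$ write $\lambda=r+i\tau$ with $r=\mu x$. Then $A_\pm=(1+x^2)(1+O(\mu))$ and $\tilde u(\lambda)=u(r)+O(\mu^2)$. Concavity of the logarithm gives $u(r)-u(0)\le r^2\le\frac12\log(1+x^2)$. Hence

$$
\tilde\psi\le u(0)-\tfrac12\log(1+x^2)+O(\mu),
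$$

while $\tilde\psi=u(0)+O(\mu)$ at $x=0$. For $|x|\le1/2$,

$$
\partial_x^2\tilde\psi=-2(1-x^2)/(1+x^2)^2+O(\mu)<0 .
$$

So $\tilde\psi(\cdot,m)$ has a unique maximizer $\lambda_*$ on $I_\tau$. It is nondegenerate and is the only critical point with $|x|\le1/2$. Denote the maximum by $\Phi(\tau,m)=-1+O(\delta+\mu)$.

With $s=r-\mathrm{Im}\,m$ and $y=\tau+\mathrm{Re}\,m$ we have

$$
\mu^4|A_+|^2=(\mu^2+s^2-y^2)^2+4s^2y^2 .
$$

This decreases strictly in $y^2$ when $s^2+y^2<\mu^2$. The substitution $(r,m)\to(-r,-m)$ preserves $\tilde u$ and $s^2$, and replaces $y$ by $\tau-\mathrm{Re}\,m$. Therefore

$$
\Phi(\tau,-m)<\Phi(\tau,m)\qquad\text{if }\mathrm{Re}\,m>0 .
\tag{23}
$$

In the notation of section 4.1, define

$$
\mathcal C_z(\lambda)=\frac1{2\pi i}\int_{\mathbb R}\frac{p_z(y)w_z(y)}{y-\lambda}\,dy,\qquad \mathcal G_z=\mathcal C_z\,e^{n(V_z+\ell)}K .
$$

**Lemma 5.** *If also $\mathrm{Re}\,m>0$, then uniformly in $j$ and $|z|\le1/(4n)$,*

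$$
Z_{n,j}(z)=2\int_{I_\tau}\mathcal G_z\,d\lambda+O(e^{-2n}),\qquad |Z_{n,j}(z)|\le e^{n\Phi(\tau,m)+o(n)} .
\tag{24}
$$

*Proof.* The function $\mathcal C_z$ is odd and jumps by $p_zw_z$ across $\mathbb R$. So the part of (9) over $[-1,1]$ equals $2\int_{-1}^1\mathcal G_z(r+i0)\,dr$. Move this contour to $I_\tau$.

By (5), (6) and (13), the supremum, Lipschitz constant and $L^1$ norm of $p_zw_z$ are at most $C_0^n$ for large $n$, with $C_0$ absolute. The same kind of bound then holds for $\mathcal C_z$ up to the real axis. It also holds for $e^{n(V_z+\ell)}$, since $|\phi_j|\le1$ in the strip. By (10), the vertical sides and the rays $|\lambda|>1$ contribute $O((C_2\mu^2)^n)$, with $C_2$ absolute. This is $O(e^{-2n})$ if $\mu_0$ is small.

Since $(p(y)-p(\lambda))/(y-\lambda)$ lies in $\mathcal P_{2n-1}$, orthogonality gives

$$
\mathcal C_z(\lambda)=\frac1{2\pi i\,p(\lambda)}\int\frac{p(y)\,p_z(y)\,w_z(y)}{y-\lambda}\,dy .
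\tag{25}
$$

By (7) and (13), $|\mathcal C_z|\le e^{-nu+o(n)}$ on $I_\tau$. Changing the sign of $m$ exchanges $A_+$ and $A_-$, so (10) and (23) give the second bound. ∎

### 7.2 Below the threshold

The function $\tau^2+\tau/\sigma_\tau$ increases on $[0,d]$. For $\mu<\mu_1$ the solution $\tau_0$ therefore exists and is unique. It satisfies $\tau_0=R(\sigma_{\tau_0})<\frac32\mu^2$, and likewise $m_*<\frac32\mu^2$.

Since $\tilde M'=i+O(\mu^2)$, the map $\tilde M$ is univalent in the rectangle. It sends the segment from $i\tau_0$ to $0$ onto $[0,m_*]$. Let $\mathcal U$ be the part with $\mathrm{Re}\,m>0$ of a thin open rectangle around $[0,m_*]$. On $\mathcal U$ put

$$
\lambda=\tilde M^{-1}(m),\qquad \tilde F(m)=\tilde\psi(\lambda,m).
$$

This function is harmonic, and $\lambda$ is a critical point of $\tilde\psi(\cdot,m)$.

If $\tau=\mathrm{Im}\,\lambda>0$, then $\lambda=\lambda_*$, and Lemma 5 gives $\limsup f_n(m)\le\tilde F(m)$. On the nonempty open set where $\mathrm{Im}\,\lambda<0$, Theorem 1(a) gives $f_n\to\tilde F$. Every subsequential limit of $f_n$ is thus at most $\tilde F$ on $\mathcal U$, with equality on an open subset. The maximum principle gives $f_n\to\tilde F$ on all of $\mathcal U$.

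Finally, $Z_n$ is even in $m$ and $\partial_m\tilde F=\tilde g(\lambda)$. This proves Theorem 3(a). ∎

### 7.3 Above the threshold

For $\mu>\mu_1$ we have $d<2\mu^2$, so we may take $\tau=d$. Write $\Phi=\Phi(d,m)$. At the maximizer, (21) gives

$$
2\partial_\lambda\tilde\psi(\lambda_*,m)=i\kappa,\qquad \kappa=2\big(\tilde g(\lambda_*)-S(m-i\lambda_*)\big),
$$

and $\kappa$ is real. For real $m$, symmetry gives $\lambda_*=id$. At $m=0$ we thus have $\kappa=2(\sigma_d-S(d))$, which is positive because $\mu>\mu_1$. We work in a disc about $0$ on which $\kappa>0$, and take $\mathrm{Re}\,m>0$.

On the real axis $|\phi_j|\le e^{-dj}$. So $p_z$ and $\mathcal C_z$ extend, with the same bounds, to $|z|\le e^{dj}/(4n)$. Cauchy's estimate gives $|\partial_z\mathcal C_z|\le e^{-dj-nu+o(n)}$ on $I_d$ at $z=0$. Also $\phi_j(r+id)=\frac12e^{-ijr}+O(e^{-2dj})$.

The error term in (24) is holomorphic in $z$, so we may differentiate:

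$$
Z'_{n,j}(0)=n\int_{-1}^1e^{-ijr}\,\mathcal G_0(r+id)\,dr+O\big(e^{n\Phi-dj+o(n)}\big)+O(ne^{-2n}).
\tag{26}
$$

For $z=0$ and $\lambda$ in a compact subset of the upper half plane, the integral in (25) has imaginary part at least $c\|p\|^2$, by (5) and (6). Hence $n^{-1}\log|\mathcal C_0|\to-u$ locally uniformly there. By (23), $|A_+|<|A_-|$ at $\lambda_*$, so (11) applies near that point. Both limits hold in a complex neighborhood of $\lambda_*$ and may be differentiated. Uniformly on $I_d$ near $\lambda_*$, we obtain

$$
n^{-1}\log|\mathcal G_0|\to\tilde\psi,\qquad n^{-1}\mathcal G_0'/\mathcal G_0\to2\partial_\lambda\tilde\psi .
$$

Let $\chi$ be a smooth cutoff supported in this neighborhood and equal to $1$ near $\mathrm{Re}\,\lambda_*$. Put $\Gamma(r)=\chi(r)\mathcal G_0(r+id)$. Away from $\lambda_*$, the function $\mathcal G_0$ is exponentially smaller than $e^{n\Phi}$. Therefore

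$$
\|\Gamma\|_{L^2}=e^{n\Phi+o(n)},\qquad \|\Gamma'-in\kappa\Gamma\|_{L^2}=o(n)\,\|\Gamma\|_{L^2}.
$$

By Parseval's identity on $[-\pi,\pi]$, at least half of the Fourier mass of $\Gamma$ lies in $n\kappa/2\le j\le2n\kappa$ for large $n$. For some $j$ in this range, the integral in (26) thus has modulus at least $e^{n\Phi-o(n)}$. For such $j$ both error terms are exponentially smaller.

By (24), (14) and (S1), for almost every $V$ we get $f_n\to\Phi(d,m)$ in the right half of the disc. Evenness gives the other half. By (21), $\Sigma=S(m-i\lambda_*)$, which is (22) for real $m>0$.

Since $\tilde\psi$ is harmonic in $m$, the density of zeros is

$$
\frac1\pi\,\partial_{\bar m}\partial_m\Phi=\frac{|\partial_m\partial_r\tilde\psi|^2}{\pi\,|\partial_r^2\tilde\psi|}=\frac{|S'(m-i\lambda_*)|^2}{\pi\,|\partial_r^2\tilde\psi|}>0 .
$$

This proves Theorem 3(b). ∎

## 8. Conclusions

For one flavor and $\mu\le1/3$, the saddle point solution of [2] extends to every potential in (2) outside the domain $\mathcal O$. For almost every potential with $d=0$ the zeros fill all of $\mathcal O$, so this region of validity cannot be enlarged. The line of zeros through $m=0$ and the associated condensate depend on continuing the spectral density off the real axis. For small $\mu$, a strip of analyticity of width about $\mu^2$ is needed. In a narrower strip, the condensate of a generic potential is determined by the width of the strip and by $\mu$ alone.

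We have not determined the full distribution of zeros for $\mu>1/3$, or away from the origin for $d>0$, and we have not treated several flavors. The theorems concern matrix models and make no claim about lattice QCD. They show that chiral symmetry and a smooth, uniformly convex, nearly Gaussian potential do not suffice to keep the Yang–Lee zeros on curves.
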